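# Eliciting Statistical Properties with One Follow-up Question

Claude

*Autonomous unpublished manuscript*

**Abstract.** The elicitation complexity of a property counts the coordinates a forecaster must report before a loss function can reward an honest value of that property. We ask how much of such a report has to be read. Suppose the forecaster states only the property of interest, and then answers one random question before a single outcome is observed. We show that one yes/no question suffices for every property with weakly closed level sets. This condition is also necessary on discrete outcome spaces and on uniformly integrable families of densities. We then determine the cost in incentives. With $d+1$ outcomes and bounded losses, the best penalty that can be guaranteed for an error $\varepsilon$ in a Lipschitz property has order $\varepsilon^{(d+3)/2}$. Neither a fixed number of further answers nor a real-valued identifiable answer improves this order. A $k$-dimensional identifiable answer guarantees at most order $\varepsilon^{2+(d-k)/2}$, which is attained for functions of the Euclidean norm.

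## 1. Introduction

A property of a distribution is elicitable if it uniquely minimizes some expected loss. Such properties can be fitted by empirical risk minimization, and forecasts of them can be compared on data (Gneiting, 2011). Their level sets must be convex (Osband, 1985), which excludes the variance, expected shortfall and entropy.

The usual remedy is to ask for more. Lambert et al. (2008) and Frongillo and Kash (2021) study the elicitation complexity of a property, the least dimension of a suitably regular elicitable report that determines it. Extending Fissler and Ziegel (2016), Frongillo and Kash show that the Bayes risk of a loss can be elicited together with its minimizer, and that the minimizer cannot be dispensed with. Thus a spectral risk measure built from $m$ quantiles needs $m+1$ coordinates, and entropy needs the whole distribution. Jia (2026) shows that the $n$th central moment needs $n$ coordinates.

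Our question comes from the form of Frongillo and Kash's losses. To elicit a linear combination of $m$ Bayes risks, they collect its value and all $m$ minimizers, and charge a sum in which each minimizer has its own term. A sum can be sampled. One could collect the value, draw one term at random, and only then ask for the corresponding minimizer. With suitable weights the expected loss is unchanged, and the other minimizers are never transmitted. We therefore ask: *which properties become elicitable when the report is followed by one short random question, and what is lost by keeping the question short?*

It turns out that Bayes risks play no special role. With a one-bit answer, the requirement that level sets be convex is replaced by the requirement that they be closed. Dimension then reappears in the strength of the incentives. Each coordinate of the answer is worth at most half a power of the reporting error, and quadratic incentives for all Lipschitz properties require an answer as long as the distribution itself.

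Earlier ways around the convexity requirement use several independent outcomes (Casalaina-Martin et al., 2017) or lexicographically ordered scores (Fissler and Hoga, 2024). We keep one outcome and a real-valued loss. Random decision problems are a classical source of scoring rules (Schervish, 1989; Ehm et al., 2016; Chambers and Lambert, 2021). There the report determines the decisions, whereas here the forecaster keeps the option to decide, and the value of that option supplies the nonlinearity. Rational proofs also combine random challenges with scoring rules (Azar and Micali, 2012; Guo et al., 2014), but their verifier has access to the input of the computation.

Our constructions use the known representation of smooth functions as mixtures of hinge functions. It goes back to the theory of zonoids (Schneider, 2014, § 3.5), and the exponent $(d+3)/2$ is familiar from its use for shallow neural networks (Bach, 2017; Ongie et al., 2020; Mao et al., 2024). Oscillating radial functions are known to be hard for such networks (Eldan and Shamir, 2016). Our impossibility result needs a further argument, because the Bayes risk of an identifiable answer need not be smooth or depend on only a few linear forms.

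We state the characterization and the incentive bounds in § 2 and apply them in § 3. They are proved in § 4 and § 5, with three technical lemmas deferred to the appendix. Open questions appear in § 6.

## 2. Setting and Main Results

### 2.1. Preliminaries

Let $\mathcal Y$ be a separable metric space and $\mathcal P$ a set of Borel probability measures on it, with the topology of weak convergence. A *property* $\Gamma$ assigns to each $p\in\mathcal P$ a nonempty subset of a report set $\mathcal R$. We identify singletons with their elements and write $\gamma$ for real-valued properties. The *level sets* are $\Gamma_r=\{p:r\in\Gamma(p)\}$.

For a function of the outcome, writing $p$ in place of $y$ denotes its expectation under $p$. An ordinary loss $L(a,y)$ *elicits* $\Gamma$ if $\Gamma(p)=\operatorname{argmin}_aL(a,p)$ for all $p$. Its *Bayes risk* is $\underline L(p)=\inf_aL(a,p)$. Following Frongillo and Kash, $\mathcal I_k$ is the class of single-valued $\Gamma:\mathcal P\to\mathbb R^k$ that are *identifiable*: some $\mathcal P$-integrable $V(a,y)\in\mathbb R^k$ satisfies $\Gamma(p)=a\iff V(a,p)=0$ for all $a\in\Gamma(\mathcal P)$.

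### 2.2. Follow-up Losses

The forecaster reports $r$. A question $\omega$ is then drawn independently of the outcome, the forecaster answers $a$, and the outcome $y$ is revealed.

**Definition 1.** A *follow-up loss* consists of a probability space $(\Omega,\mu)$, an answer set $\mathcal A$, and a bounded function $L(r,\omega,a,y)$ that is measurable in $(\omega,y)$. Its *value* is
$$W(r,p)=\int\inf_{a\in\mathcal A}L(r,\omega,a,p)\,d\mu(\omega),$$
where the integrand is required to be measurable. It *elicits* $\Gamma$ if $\Gamma(p)=\operatorname{argmin}_rW(r,p)$ for all $p\in\mathcal P$.

**Definition 2.** A follow-up loss has *$m$ answers* if $|\mathcal A|=m$, and is *binary* if $m=2$. It has *dimension $k$* if, for each $(r,\omega)$, the ordinary loss $L(r,\omega,\cdot,\cdot)$ elicits a property in $\mathcal I_k$. That property may depend on both $r$ and $\omega$.

**Remark 1.** The report is $\Gamma(p)$ itself, so no other information can be hidden in its digits. There is also no conflict with lower bounds on elicitation complexity. Those bounds concern the full contingent plan $\omega\mapsto a$, of which we read one entry.

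### 2.3. Main Results

The converse in our first result uses the following condition.

**Condition 1.** If $p_n\to p$ weakly in $\mathcal P$, then $\mathbb E_{p_n}f\to\mathbb E_pf$ for every bounded measurable $f$.

The condition holds when $\mathcal Y$ is discrete. It also holds when $\mathcal P$ has uniformly integrable densities with respect to a finite measure, as one sees by approximating $f$ by continuous functions.

**Theorem 1.** *If every level set of $\Gamma$ is closed in $\mathcal P$, then a binary follow-up loss elicits $\Gamma$. If $\Gamma$ is a continuous map into a metric space, this loss can be taken Lipschitz in the report. Conversely, under Condition 1, every property elicited by a follow-up loss with finitely many answers has closed level sets.*

The question in our construction is whether to accept a random bet on the outcome. The law of the bet depends on neither $\Gamma$ nor $r$. The report only sets the stake and a side payment.

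For the second result, let $|\mathcal Y|=d+1\ge2$ and let $\mathcal P$ be the simplex. With $\bar p$ the uniform distribution, we identify $p$ isometrically with $x=p-\bar p\in\mathbb R^d$. Then $\mathcal P$ lies in the unit ball and has $0$ in its interior. Lipschitz constants refer to the Euclidean norm. Call $\gamma$ *radial* if $\gamma(x)=f(|x|)$ for a 1-Lipschitz $f$ on $[0,1]$. Such properties are functions of $\|p\|_2$.

If $L$ elicits $\gamma$, with $\mathcal R=\mathbb R$, its *calibration function* (cf. Steinwart and Christmann, 2008) is
$$\delta_L(\varepsilon)=\inf\{W(r,p)-W(\gamma(p),p):|r-\gamma(p)|\ge\varepsilon\}.$$
To fix its scale, we take losses with values in $[0,1]$. For $1\le k\le d$ put
$$\kappa_k=2+\frac{d-k}{2},\qquad\text{so that}\quad\kappa_1=\frac{d+3}2,\quad\kappa_d=2.$$

**Theorem 2.** *There are constants $c,C,\varepsilon_0>0$ depending only on $d$, and $C_m$ depending only on $d$ and $m$, such that the following hold for $0<\varepsilon\le\varepsilon_0$, $1\le k\le d$, and losses with values in $[0,1]$.*

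*(a) Every 1-Lipschitz property is elicited by a binary follow-up loss with $\delta_L(\varepsilon)\ge c\,\varepsilon^{\kappa_1}$.*

*(b) Every radial property is elicited by a follow-up loss of dimension $k$ with $\delta_L(\varepsilon)\ge c\,\varepsilon^{\kappa_k}$. The answer is a vector of $k$ expectations. When $k=d$, the same holds for every 1-Lipschitz property.*

*(c) There is a radial property $\gamma_\varepsilon$ such that any follow-up loss eliciting it satisfies $\delta_L(\varepsilon)\le C\varepsilon^{\kappa_k}$ if it has dimension $k$, and $\delta_L(\varepsilon)\le C_m\varepsilon^{\kappa_1}$ if it has $m$ answers.*

In the worst case, then, one bit is as good as any fixed number of bits, or as one identifiable real number, up to constants. Part (c) assumes no continuity or differentiability of the loss or of the property requested as the answer.

The losses in (a) and (b) depend on $\varepsilon$. Mixing those for $\varepsilon=2^{-j}$ with weights proportional to $j^{-2}$ gives one loss for all small $\varepsilon$, at the cost of a factor $\log^2(1/\varepsilon)$.

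## 3. Examples and Applications

### 3.1. Variance and Spectral Risk Measures

Suppose that $\gamma$ takes values in $[0,1]$ and has the form $\gamma(p)=\int\min_a\ell(\omega,a,p)\,d\mu$. For $r\in[0,1]$, a sampled version of Frongillo and Kash's loss is
$$L(r,\omega,a,y)=r^2/2+(2-r)\,\ell(\omega,a,y).$$
It satisfies $W(r,p)-W(\gamma(p),p)=(r-\gamma(p))^2/2$.

Let $\mathcal Y=[0,1]$, let $t$ be uniform on $[0,1]$, and let $a\in\{0,1\}$. The choice $\ell=y^2-2a(y-t)$ gives
$$\gamma(p)=\mathbb E_pY^2-2\int_0^1(\mathbb E_pY-t)_+\,dt=\operatorname{Var}(p).$$
So the forecaster reports the variance, and then says whether the mean exceeds $t$.

The choice $\ell=a+(1-a)\mathbf 1\{y>t\}/\alpha$ gives $\int_0^1\min\{1,p(Y>t)/\alpha\}\,dt$, the expected shortfall of the upper $\alpha$-tail. Drawing $\alpha$ at random from $[\alpha_0,1]$, with $\alpha_0>0$, gives the corresponding spectral risk measure. One bit suffices however many quantiles it involves.

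### 3.2. Unbounded Outcomes

Let $\Psi\ge1$ be continuous and $\mathcal P$-integrable, and put $p^\Psi=\Psi p/\mathbb E_p\Psi$. The map $p\mapsto p^\Psi$ is injective, and the loss $\Psi(y)L$ has value $(\mathbb E_p\Psi)\,W(r,p^\Psi)$. If $p_n^\Psi\to p^\Psi$, then testing against $f/\Psi$ for bounded continuous $f$ shows that $\mathbb E_{p_n}\Psi\to\mathbb E_p\Psi$ and $p_n\to p$.

Take $\mathcal Y=\mathbb R$ and $\Psi=1+|y|^q$ with $q\ge1$, and apply Theorem 1 to the measures $p^\Psi$. It follows that every property continuous in the $q$-Wasserstein metric can be elicited with one yes/no question, using a loss bounded by $\Psi$. This covers all central moments and expected shortfall on their natural domains.

### 3.3. Entropy and Norms

On a finite outcome set, Shannon entropy and the norms $\|p\|_\beta$, $1<\beta<\infty$, have the largest possible elicitation complexity (Frongillo and Kash, 2021). They are continuous, so one yes/no question suffices for each. For densities the conclusion is reversed, even when the answer is a vector.

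**Proposition 1.** *Let $\mathcal P$ consist of the positive continuous densities on $[0,1]$, and let $\gamma(p)=\int f(p(y))\,dy$ with $f$ strictly convex or strictly concave. No follow-up loss with finitely many answers, or of finite dimension, elicits $\gamma$.*

*Proof.* Let $p\equiv1$ and $p_n(y)=1+\frac12\sin(2\pi ny)$. All $p_n$ have the same value of $\gamma$, which differs from $\gamma(p)$ by Jensen's inequality. If $W(r,p_n)\to W(r,p)$ for every $r$, a report optimal at every $p_n$ is optimal at $p$, a contradiction. By bounded convergence, it suffices to fix $(r,\omega)$ and show that the Bayes risk of the resulting ordinary loss satisfies $\underline L(p_n)\to\underline L(p)$.

With finitely many answers this is the Riemann–Lebesgue lemma. Otherwise let $a$ be the optimal answer at $p$. Define $Tv=\int V(a,y)v(y)\,dy$ on the continuous functions $v$ with integral zero. Then $T(p_n-p)\to0$. Since $T$ has finite rank, there are $v_n\to0$ uniformly with $Tv_n=T(p_n-p)$. For large $n$, the density $p_n-v_n$ lies in $\mathcal P$ and has optimal answer $a$. As $L$ is bounded,
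$$\underline L(p_n)=\underline L(p_n-v_n)+o(1)=L(a,p_n)+o(1)\to L(a,p)=\underline L(p).\qquad\square$$

### 3.4. Empirical Risk Minimization

Frongillo and Kash interpret elicitation complexity as the output dimension that a hypothesis needs. A follow-up loss instead trains two hypotheses on features $X$: a predictor $r(X)$, and a binary classifier $a(X,\omega)$ that also receives artificial noise. Minimizing the conditional risk at $X$ gives the property of the conditional distribution of $Y$. Thus one real output and one binary output suffice for any continuous real-valued property, provided the noise is hidden from the predictor.

## 4. Eliciting with One Bit

### 4.1. Hinges and Stakes

Say that a follow-up loss *realizes* a family $\{F_r\}$ of functions on $\mathcal P$ if $W(r,p)-F_r(p)$ does not depend on $r$. Choosing at random among several losses, as part of the question, realizes the corresponding average of their families.

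Let $\nu$ be the uniform probability measure on $S^{n-1}\times[-1,1]$. The next lemma is known; we follow the proof of Mao et al. (2024, Theorem 1).

**Lemma 1.** *For real $F\in C_c^\infty(\mathbb R^n)$ there are an affine function $\ell$ and a bounded continuous function $\rho$ such that*
$$F(x)=\ell(x)+\int\rho(\theta,t)(\theta\cdot x-t)_+\,d\nu\qquad(|x|\le1)\tag{1}$$
*and $\int\rho^2\,d\nu\le C_n\int|\xi|^{n+3}|\hat F(\xi)|^2\,d\xi$.*

*Proof.* By Fourier inversion in polar coordinates, $F(x)$ is the average over $\theta$ of $g_\theta(\theta\cdot x)$, where
$$g_\theta(t)=c_n\int_{\mathbb R}\hat F(s\theta)|s|^{n-1}e^{ist}\,ds.$$
Taylor's formula for $g_\theta$ at $-1$ gives (1) with $\rho=2g_\theta''$. Plancherel's theorem in $t$, followed by averaging over $\theta$, gives the bound. $\square$

A hinge is the value of an option to accept a bet. Stakes must be positive, whereas $\rho$ changes sign. However, a stake common to all reports does not affect the choice of report.

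**Lemma 2.** *Let $\phi:\mathcal Y\to\mathbb R^n$ be measurable with $|\phi|\le1$. Suppose each $F_r$ has a representation (1), with one probability measure $\mu$ in place of $\nu$. Suppose also that $|\rho_r|\le K$, and that $|F_r|\le K$ on the unit ball. Then a binary follow-up loss with values in $[0,1]$ realizes $F_r(\mathbb E_p\phi)/(18K)$.*

*Proof.* Draw $\omega=(\theta,t)$ from $\mu$, and for $a\in\{0,1\}$ put
$$L_0(r,\omega,a,y)=\ell_r(\phi(y))-a\,\{2K-\rho_r(\omega)\}\,\{\theta\cdot\phi(y)-t\}.$$
Write $x=\mathbb E_p\phi$. The stake $2K-\rho_r$ lies in $[K,3K]$, so $a=\mathbf 1\{\theta\cdot x>t\}$ is optimal. The value is therefore
$$F_r(x)-2K\int(\theta\cdot x-t)_+\,d\mu.$$
By (1), $|\ell_r|\le3K$ on the unit ball, so $|L_0|\le9K$. Take $L=\frac12+L_0/(18K)$. $\square$

### 4.2. The Characterization

*Proof of Theorem 1.* There are continuous $\phi_1,\phi_2,\ldots:\mathcal Y\to[-1,1]$ whose expectations generate the weak topology (Parthasarathy, 1967, § II.6). Put $x_n(p)=n^{-1/2}(\mathbb E_p\phi_1,\ldots,\mathbb E_p\phi_n)$. Enumerate the pairs $(n_j,B_j)$, where $B_j\subset\mathbb R^{n_j}$ is an open ball with rational centre and radius. The sets $U_j=\{p:x_{n_j}(p)\in B_j\}$ form a base for the topology of $\mathcal P$.

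Let $b_j\ge0$ be a smooth function that is positive exactly on $B_j$. Scale it so that both $b_j$ and its coefficient $\rho$ in Lemma 1 are bounded by $1$. Put
$$c_j(r)=\mathbf 1\{U_j\cap\Gamma_r=\emptyset\}.$$
Apply Lemma 2 to $\{c_j(r)b_j\}_r$ with $\mu=\nu$ and $K=1$, and choose $j$ with probability $2^{-j}$. The resulting binary loss realizes
$$F_r(p)=\frac1{18}\sum_{j\ge1}2^{-j}c_j(r)\,b_j(x_{n_j}(p))\ge0.$$
This vanishes if and only if every basic neighbourhood of $p$ meets $\Gamma_r$. As $\Gamma_r$ is closed, that means $r\in\Gamma(p)$. Since $\Gamma(p)$ is nonempty, it is exactly the set of minimizers.

If $\Gamma$ is continuous, use instead $c_j(r)=\min\{1,\operatorname{dist}(r,\Gamma(U_j))\}$. When $r=\Gamma(p)$, we have $c_j(r)=0$ for every $U_j\ni p$. When $r\ne\Gamma(p)$, continuity gives some $U_j\ni p$ with $c_j(r)>0$. So the loss again elicits $\Gamma$. It is affine in $c_j(r)$ with uniformly bounded coefficients, and hence Lipschitz in $r$.

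For the converse, let $p_n\in\Gamma_r$ converge to $p\in\mathcal P$. Condition 1 gives $L(r',\omega,a,p_n)\to L(r',\omega,a,p)$ for all $r',\omega,a$. Taking a finite minimum and integrating gives $W(r',p_n)\to W(r',p)$. The inequalities $W(r,p_n)\le W(r',p_n)$ pass to the limit, so $p\in\Gamma_r$. $\square$

## 5. The Strength of Incentives

### 5.1. Constructions

We return to the simplex, where $x=\mathbb E_p\phi$ and $\phi(y)$ is the vertex corresponding to $y$. Assume $\varepsilon\le1$.

For bounded $Z\subset\mathbb R^d$, let $b_Z$ be the indicator of the $\varepsilon/8$-neighbourhood of $Z$, convolved with a standard radial mollifier of radius $\varepsilon/8$. Then $0\le b_Z\le1$, $b_Z=1$ on $Z$, and $b_Z$ is supported within distance $\varepsilon/4$ of $Z$. Its derivatives satisfy $\|D^sb_Z\|_\infty\le C_s\varepsilon^{-s}$.

*Proof of Theorem 2(a).* We need one distribution of bets that serves all reports. Let $I_j=[j\varepsilon/2,(j+1)\varepsilon/2)$ and $b_j=b_{\gamma^{-1}(I_j)}$. Only finitely many $b_j$ are nonzero. Since $\gamma$ is 1-Lipschitz, the supports of $b_i$ and $b_j$ can meet only if $|i-j|\le2$. Hence, for each integer $s\ge0$,
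$$\sum_j\int|\xi|^{2s}|\hat b_j(\xi)|^2\,d\xi\le C_s\varepsilon^{-2s}.$$

Let $\rho_j$ be the coefficient of $b_j$ in Lemma 1. Cauchy–Schwarz between $s=0$ and $s=d+3$ gives $\sum_j\int\rho_j^2\,d\nu\le C\varepsilon^{-(d+3)}$. Define
$$S=1+\Big(\sum_j\rho_j^2\Big)^{1/2},\qquad K=\int S\,d\nu\le C\varepsilon^{-\kappa_1},\qquad d\mu=\frac SK\,d\nu.$$
Relative to $\mu$, the coefficient of $b_j$ is $K\rho_j/S$, which is bounded by $K$.

For $r\in I_j$ put $F_r=1-b_j\ge0$. This equals $0$ where $\gamma=r$, and equals $1$ where $|\gamma-r|\ge\varepsilon$. Lemma 2 realizes $F_r/(18K)$. An equal mixture of that loss and the loss from Theorem 1 elicits $\gamma$ and has $\delta_L(\varepsilon)\ge1/(36K)$. $\square$

For part (b), let $Q$ consist of the first $k$ rows of a uniformly random $d\times d$ orthogonal matrix. The following lemma is proved in § A.1.

**Lemma 3.** *Let $k<d$. Let $F$ be smooth and rotation invariant on $\mathbb R^d$, with $\|D^sF\|_\infty\le\varepsilon^{-s}$ for $0\le s\le d+4$. Then there is $g$ with $F(x)=\mathbb E\,g(Qx)$ for $|x|\le1$. On the unit ball of $\mathbb R^k$, the quantities $|g|$, $|\nabla g|$ and the Lipschitz constant of $\nabla g$ are at most $C\varepsilon^{-\kappa_k}$.*

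*Proof of Theorem 2(b).* Let $Z_r$ be the union of all rotations and reflections of $\gamma^{-1}(r)$. It is compact, and $\operatorname{dist}(x,Z_r)\ge|\gamma(x)-r|$ for $x\in\mathcal P$. Choose a smooth rotation-invariant $\zeta_r\ge0$ with zero set $Z_r$ and with derivatives of orders $0,\ldots,d+4$ bounded by $1$. A rapidly convergent sum of bumps, averaged over the orthogonal group, will do. Put $F_r=1-b_{Z_r}+\zeta_r$. On $\mathcal P$, it vanishes exactly where $\gamma=r$, and is at least $1$ where $|\gamma-r|\ge\varepsilon$.

Lemma 3, applied to a fixed multiple of $F_r$, gives functions $g_r$ representing $F_r$ with a common bound $K=C\varepsilon^{-\kappa_k}$. Then $G_r(a)=K|a|^2-g_r(a)$ is strictly convex on the unit ball. For $|a|\le1$ put
$$L_0(r,Q,a,y)=-G_r(a)-\nabla G_r(a)\cdot(Q\phi(y)-a).$$
The unique optimal answer is $a=Qx$, and the value is $F_r(x)-K\,\mathbb E|Qx|^2$. Since $|L_0|\le CK$, rescaling to $[0,1]$ proves the claim.

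When $k=d$, take $Z_r=\gamma^{-1}(r)$, $Q=I$ and $g_r=F_r$, omitting the averaging. No symmetry is then needed. $\square$

### 5.2. Impossibility

We show that the Bayes risk of a short answer is nearly orthogonal to a rapid radial oscillation. The reason is that its curvature is spread along its level sets, which are flats (affine subspaces), and the oscillation cancels along every flat. Write $\Delta$ for the Laplacian. The next two lemmas are proved in § A.2 and § A.3.

**Lemma 4.** *There are $\eta,C>0$, depending only on $d$, with the following property. If an ordinary loss with values in $[0,1]$ elicits a property in $\mathcal I_k$, then for every smooth $\psi$ supported in $\{|x|<\eta\}\subset\mathcal P$,*
$$\Big|\int\underline L\,\Delta\psi\,dx\Big|\le C\sup_{\Lambda,P}\Big|\int_\Lambda\psi P\Big|.$$
*The supremum is over flats $\Lambda$ of dimension at least $d-k$, with surface measure, and monomials $P$ of degree at most $k$.*

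**Lemma 5.** *Let $E\subset\mathbb R^d$ be an $n$-dimensional polytope with at most $m$ facets. For $\operatorname{Re}\zeta>0$, we have $|\int_Ee^{-\zeta|x|^2}|\le C_{n,m}|\zeta|^{-n/2}$.*

Call $\chi$ a *shell function* if $\chi(x)=\chi_0(|x|^2)$ for some complex-valued $\chi_0\in C_c^\infty((0,\eta^2))$.

**Proposition 2.** *Let an ordinary loss with values in $[0,1]$ elicit a property in $\mathcal I_k$. For every shell function $\chi$ and real $|\lambda|\ge1$,*
$$\Big|\int\underline L(x)\chi(x)e^{i\lambda|x|^2}\,dx\Big|\le C_\chi|\lambda|^{-\kappa_k},$$
*where $C_\chi$ does not depend on the loss. The same holds with $k=1$ for any loss with $m$ reports and values in $[0,1]$, with a constant that also depends on $m$.*

*Proof.* We first show that
$$\Big|\int\underline L\,\Delta(\chi e^{i\lambda|x|^2})\,dx\Big|\le C_\chi|\lambda|^{-(d-k)/2}.\tag{2}$$

In the identifiable case, apply Lemma 4. On an $n$-dimensional flat whose nearest point to $0$ is $x_0$, we have $|x_0+v|^2=|x_0|^2+|v|^2$. The Fourier transform of $e^{i\lambda|v|^2}$ has constant modulus $c_n|\lambda|^{-n/2}$. The Fourier transform of $v\mapsto(\chi P)(x_0+v)$ is bounded in $L^1$, uniformly over flats. Parseval's identity gives (2), since $n\ge d-k$.

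With $m$ reports, $-\underline L$ is a maximum of $m$ affine functions with bounded gradients. On $\mathcal P$, its distributional Laplacian is a sum of at most $m^2$ bounded multiples of surface measure on $(d-1)$-dimensional polytopes, each with at most $m+d+1$ facets. Fourier inversion of $e^s\chi_0(s)$ gives $\chi(x)=\int c(\tau)e^{-(1+i\tau)|x|^2}d\tau$ with $c$ rapidly decreasing. By Lemma 5, each polytope contributes at most
$$C\int|c(\tau)|\,|1+i(\tau-\lambda)|^{-(d-1)/2}\,d\tau\le C_\chi|\lambda|^{-(d-1)/2}.$$
So (2) holds in this case as well.

Now write $N(\chi)$ for the integral in the proposition, and put $\tilde\chi=-\chi/(4|x|^2)$. Then
$$\Delta(\tilde\chi e^{i\lambda|x|^2})=(\lambda^2\chi+\lambda\chi_1+\chi_2)e^{i\lambda|x|^2},$$
where $\chi_1=i(4x\cdot\nabla\tilde\chi+2d\tilde\chi)$ and $\chi_2=\Delta\tilde\chi$ are shell functions independent of $\lambda$. Applying (2) to $\tilde\chi$ gives
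$$|N(\chi)|\le C_\chi|\lambda|^{-\kappa_k}+|\lambda|^{-1}|N(\chi_1)|+|\lambda|^{-2}|N(\chi_2)|.$$
Start from the trivial bound $|N(\chi)|\le\|\chi\|_1$. Induction on $s$ gives $|N(\chi)|\le C_{\chi,s}|\lambda|^{-\min(s,\kappa_k)}$ for every shell function. Take $s\ge\kappa_k$. $\square$

*Proof of Theorem 2(c).* Let $\sigma$ be a $2\pi$-periodic 1-Lipschitz function equal to $0$ on $[-1,1]$ and to $1$ on $[\pi-1,\pi+1]$. Put
$$\lambda=1/(2\varepsilon),\qquad\gamma_\varepsilon(x)=\varepsilon\,\sigma(\lambda|x|^2).$$
This property is radial. Let $\beta\ge0$ be a nonzero smooth $2\pi$-periodic function supported in $[-1,1]$ modulo $2\pi$, and put $\vartheta(t)=\beta(t)-\beta(t-\pi)$.

Suppose $L$ elicits $\gamma_\varepsilon$, and let $D=W(\varepsilon,\cdot)-W(0,\cdot)$. Then $D\ge\delta_L(\varepsilon)$ where $\gamma_\varepsilon=0$, and $D\le-\delta_L(\varepsilon)$ where $\gamma_\varepsilon=\varepsilon$. For a fixed nonzero shell function $\chi\ge0$, it follows that
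$$\delta_L(\varepsilon)\int\chi\,|\vartheta(\lambda|x|^2)|\,dx\le\int D\,\chi\,\vartheta(\lambda|x|^2)\,dx.$$
As $\lambda\to\infty$, the integral on the left tends to $\int\chi$ times the mean of $|\vartheta|$, which is positive.

Each $W(r,\cdot)$ is an average of Bayes risks. The integrand is measurable in $\omega$ and continuous in $x$, so by Fubini's theorem $W(r,\cdot)$ obeys the bound of Proposition 2. The Fourier series of $\vartheta$ converges absolutely and has no constant term. Hence the right side is at most
$$2C_\chi\sum_{n\ne0}|\hat\vartheta(n)|\,|n\lambda|^{-\kappa_k}\le C\varepsilon^{\kappa_k},$$
with $k=1$ and a constant $C_m$ in the case of $m$ answers. $\square$

## 6. Discussion and Open Questions

A follow-up question reduces what the forecaster must say. It does not reduce what the forecaster must know, since any question might be drawn. Theorem 1 shows that the saving in communication is almost total, and Theorem 2 gives its cost. Three questions remain.

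*Intermediate dimensions.* The exponent $\kappa_k$ is exact for radial properties at every $k$. Over all Lipschitz properties, we have matching bounds for finitely many answers and for $k=d$. We do not know whether Theorem 2(b) holds without symmetry when $1<k<d$.

*Several rounds.* Our impossibility proof uses the fact that $W(r,\cdot)$ is an average of Bayes risks of short answers. This fails when fresh randomness is drawn between answers. Can a bounded number of rounds improve the exponent?

*Many outcomes.* We have not tracked the dependence on $d$ or $m$. The best incentive for a fixed property such as entropy, as the number of outcomes grows, would indicate when follow-up questions are practical.

## Appendix A. Omitted Proofs from Section 5

### A.1. Proof of Lemma 3

Multiply $F-F(0)$ by a fixed radial cutoff that equals $1$ on the unit ball and vanishes outside radius $2$. Write the result as $H(|x|)$, where $H$ is smooth and even, and put $f(t)=e^{-2t}H(e^t)$. We claim that
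$$\|f^{(s)}\|_\infty\le C\varepsilon^{-\max(s,2)}\qquad(0\le s\le d+2).\tag{3}$$
For $v=e^t\in[\varepsilon,2]$, differentiation gives the bound $Cv^{-2}(v/\varepsilon)^s$. For $v\le\varepsilon$, the identity $v^{-2}H(v)=\int_0^1(1-u)H''(uv)\,du$ gives the bound $C\varepsilon^{-2}$. This proves (3).

Let $\alpha=(d-k)/2$. The ratio $T=|Qx|^2/|x|^2$ has the $\mathrm{Beta}(k/2,\alpha)$ law. We seek $g(u)=F(0)+|u|^2w(\log|u|)$, so it suffices to solve
$$\mathbb E\big[T\,w(t+\tfrac12\log T)\big]=f(t).\tag{4}$$
The left side is the convolution of $w$ with a finite measure, with Fourier multiplier
$$M(\tau)=\mathbb E\,T^{1+i\tau/2}=\frac{\mathrm B(k/2+1+i\tau/2,\alpha)}{\mathrm B(k/2,\alpha)}.$$
This has no real zeros. Stirling's formula in a strip and Cauchy's estimate give $|(1/M)^{(s)}(\tau)|\le C(1+|\tau|)^{\alpha-s}$ for $s=0,1$.

Let $f=\sum_{j\ge0}f_j$ be a Littlewood–Paley decomposition. By (3),
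$$\|f_j\|_\infty\le C\min\{(2^j\varepsilon)^{-2},(2^j\varepsilon)^{-d-2}\}.$$
Let $m_j$ be $1/M$ times a smooth even dyadic cutoff that equals $1$ on the spectrum of $f_j$. Its inverse Fourier transform has $L^1$ norm at most $C\|m_j\|_2^{1/2}\|m_j'\|_2^{1/2}\le C2^{j\alpha}$. Let $w_j$ be the result of applying the multiplier $m_j$ to $f_j$. Bernstein's inequality gives $\|w_j\|_{C^2}\le C2^{j\kappa_k}\|f_j\|_\infty$.

Since $2<\kappa_k<d+2$, the sum $w=\sum_jw_j$ satisfies $\|w\|_{C^2}\le C\varepsilon^{-\kappa_k}$. It is real and solves (4). The function $g$ is continuously differentiable with $\nabla g(0)=0$, and its Hessian away from $0$ is bounded by $C\|w\|_{C^2}$. The stated bounds follow. $\square$

### A.2. Proof of Lemma 4

We disintegrate the curvature of $\underline L$ along its faces; compare Caravenna and Daneri (2010), who disintegrate Lebesgue measure in this way.

We use one standard fact. For a finite convex function $h$ on $\mathbb R^j$, let $\mathrm{MA}(h)(A)$ be the volume of the subgradient image $\partial h(A)$. For finite convex $h_i$ and a bounded Borel set $A$, the quantity $\mathrm{MA}(\sum_it_ih_i)(A)$ is a homogeneous polynomial of degree $j$ in $t_i\ge0$. This is the expansion in mixed Monge–Ampère measures (Passare and Rullgård, 2004).

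*Step 1: faces.* The function $G=-\underline L$ is a supremum of affine functions with gradients of norm at most $\sqrt{d+1}$. Use that formula to extend it to $\mathbb R^d$. Let $x$ be interior to $\mathcal P$ and let $\xi\in\partial G(x)$. By identifiability, the level set through $x$ is $\Lambda\cap\mathcal P$ for a flat $\Lambda$ of dimension at least $d-k$. We claim that
$$\{x'\in\mathcal P:\xi\in\partial G(x')\}=\Lambda\cap\mathcal P.\tag{5}$$
This is a form of Frongillo and Kash's strict concavity lemma; see also Jia (2026, Lemma 5).

On $\Lambda\cap\mathcal P$, the function $G(x')-G(x)-\xi\cdot(x'-x)$ is affine and nonnegative. It vanishes at the relative interior point $x$, and hence everywhere. Conversely, if $\xi\in\partial G(x')$, then $G$ is affine on $[x,x']$. The optimal report at the midpoint is then optimal at both ends, and uniqueness puts $x$ and $x'$ in the same level set.

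*Step 2: regularization.* The Moreau envelope $G_t(x)=\min_{x'}\{G(x')+|x-x'|^2/(2t)\}$ is convex, has the same Lipschitz bound, has a Lipschitz gradient, and tends uniformly to $G$ as $t\to0$. Moreover, $\nabla G_t(x)=\xi$ if and only if $\xi\in\partial G(x-t\xi)$.

Fix a closed ball $B$ about $0$ in the interior of $\mathcal P$. By (5), for small $t$ each level set of $\nabla G_t$ in $B$ is the intersection of $B$ with a flat of dimension at least $d-k$. Our constants will not depend on $t$, so we may replace $G$ by $G_t$. Let $\Lambda(x)$ denote the flat through an interior point $x$ of $B$. Integrating by parts, it remains to bound $\int\psi\,\Delta G$.

*Step 3: sorting the flats.* Let $B'\subset\operatorname{int}B$ be the closed ball of radius $\eta$ about $0$. For $J\subseteq\{1,\ldots,d\}$, let $K_J$ be the set of $x\in B'$ such that the direction space of $\Lambda(x)$ contains the graph of a linear map $\mathbb R^J\to\mathbb R^{J^c}$ with entries in $[-1,1]$. Each $K_J$ is closed, by compactness of these matrices and continuity of $\nabla G$. Every subspace is such a graph for some $J$, by choosing a maximal minor and using Cramer's rule.

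Order the sets $J$ by decreasing size, and let $S_J$ be $K_J$ minus all earlier $K_{J'}$. The sets $S_J$ are $\sigma$-compact and partition $B'$. Each is a union of sets $\Lambda\cap B'$, where $\Lambda$ has dimension exactly $|J|$ and is a graph over $\mathbb R^J$.

Fix a nonempty $S_J$ and put $j=d-|J|\le k$. If $j=0$, then $G$ is affine on $B$ and there is nothing to prove. Otherwise write $x=(u,z)\in\mathbb R^j\times\mathbb R^J$.

*Step 4: parametrizing the flats.* Let $z_i$ be the vertices of a regular simplex circumscribed about $\{|z|\le\eta\}$, with barycentric coordinates $\beta_i(z)$. If $J$ is empty, this simplex is a point. Choose $\eta$, depending only on $d$, so small that all the flats of $S_J$ stay in the interior of $B$ over the simplex. Define the finite convex functions
$$h_i(\xi)=\max\{\xi\cdot u-G(u,z_i):(u,z_i)\in B\},\qquad h_z=\sum_i\beta_i(z)h_i,$$
and let $\Xi=\nabla_uG(S_J)$, a bounded $\sigma$-compact set.

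Suppose $\nabla_uG=\xi$ on a flat $\Lambda$ of $S_J$. The point of $\Lambda$ over $z_i$ attains the maximum defining $h_i(\xi)$. At any other maximizer, $G$ would touch the same tangent plane, and hence have the same gradient. That point would lie on $\Lambda$, which is impossible because $\Lambda$ is a graph. The maximizer is therefore unique, and equals $\nabla h_i(\xi)$. Thus $\xi$ determines $\Lambda$, which is the graph of
$$z\mapsto u(\xi,z)=\sum_i\beta_i(z)\nabla h_i(\xi).$$
For $|z|\le\eta$, this equals $\nabla h_z(\xi)$. It is continuous in $\xi\in\Xi$, and its inverse is $u\mapsto\nabla_uG(u,z)$.

*Step 5: curvature is polynomial along the flats.* Let $e$ range over the sums $e_a+e_b$ of two standard basis vectors of $\mathbb R^j$, allowing $a=b$. For $|z|\le\eta$ and Borel $A\subseteq\Xi$, define the nonnegative measure
$$m_{e,z}(A)=\int_{u(A,z)}\partial_e^2G(u,z)\,du.$$

Consider the Lipschitz map $u\mapsto u+\{e\cdot\nabla_uG(u,z)\}e$. It preserves each line parallel to $e$ and is strictly increasing along it, so it is injective. Its Jacobian is $1+\partial_e^2G$. With $q_e(\xi)=(e\cdot\xi)^2/2$, it sends $\nabla h_z(\xi)$ to $\nabla(h_z+q_e)(\xi)$ for $\xi\in\Xi$. The area formula gives
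$$m_{e,z}(A)=\mathrm{MA}(h_z+q_e)(A)-\mathrm{MA}(h_z)(A).$$

Hence $m_{e,z}(A)$ is a polynomial in $z$ of degree at most $k$. Also $m_{e,z}(\Xi)\le C$, since $\nabla(h_z+q_e)(\Xi)$ lies in a fixed ball. Fix interpolation nodes $z^l$ in $\{|z|\le\eta\}$ for polynomials of degree at most $k$, with Lagrange polynomials $P_l$. Then
$$m_{e,z}=\sum_lP_l(z)\,m_{e,z^l}.\tag{6}$$

*Step 6: conclusion.* Let $T(\xi)$ be the slope matrix of $z\mapsto u(\xi,z)$. Almost everywhere on $S_J$, the Hessian of $G$ exists, is symmetric, and annihilates the directions of $\Lambda(x)$. There we have
$$\Delta G=\operatorname{tr}\{(I+TT^\top)D_u^2G\}=\sum_ec_e(\xi)\,\partial_e^2G,$$
with continuous coefficients $c_e$ bounded in terms of $d$. By Fubini's theorem and (6),
$$\int_{S_J}\psi\,\Delta G\,dx=\sum_{e,l}\int_\Xi c_e(\xi)\Big\{\int\psi(u(\xi,z),z)P_l(z)\,dz\Big\}\,m_{e,z^l}(d\xi).$$
Up to a factor at most $1$, the expression in braces is the integral of $\psi P_l$ over a flat of dimension at least $d-k$. The measures have bounded mass and the $P_l$ are fixed. Summing over $J$ proves the lemma. $\square$

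### A.3. Proof of Lemma 5

Let $x_0$ be the point of the affine hull of $E$ nearest to $0$. Translating by $-x_0$ removes a factor $e^{-\zeta|x_0|^2}$ of modulus at most $1$, so we may assume $E\subset\mathbb R^n$. It suffices to bound
$$I_E(w)=w^n\int_Ee^{-w^2|v|^2}\,dv\qquad(|\arg w|<\pi/4).$$
For $n=0$ this equals $1$. For $n\ge1$, the divergence theorem applied to $ve^{-w^2|v|^2}$ gives
$$I_E'(w)=\sum_Fh_F\,e^{-w^2h_F^2}I_F(w).$$
Here $F$ ranges over the facets, each translated as above, and $h_F$ is the signed distance from $0$ to the original facet's hyperplane.

Integrate along $w+t$ for $t\ge0$. This ray stays in the sector, and $\operatorname{Re}(w+t)^2\ge t^2$. Hence $\limsup_{t\to\infty}|I_E(w+t)|\le\pi^{n/2}$. Since $\int_0^\infty|h|e^{-t^2h^2}dt<1$, we obtain
$$\sup|I_E|\le\pi^{n/2}+\sum_F\sup|I_F|.$$
Each facet has at most $m$ facets, so induction on $n$ completes the proof. $\square$
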